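\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\begin{document}

\title{An Adiabatic Theorem for Push-Sum on Slowly Changing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how quickly a network may change before push-sum, the standard averaging step for decentralized learning on directed graphs, stops converging in polynomial time. Consider strongly connected, balanced networks on $n$ nodes in which at most $R$ links change in any $n$ rounds. For $R$ between a constant and a power of $n$, we show that in the worst case the mixing time is of order $n^3e^{\Theta(R)}$ and the smallest push-sum weight is $n^{-\Theta(R)}$. Consequently push-sum, and subgradient-push with suitable step sizes, have polynomial worst-case convergence time if and only if $R=O(\log n)$. The upper bounds come from an adiabatic theorem for non-reversible Markov chains that change many times within one mixing time.
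\end{abstract}

\section{Introduction}

In decentralized learning, each node of a network holds part of the data, and the nodes train a common model by alternating local gradient steps with averaging. When links are directed and change over time, the usual averaging method is push-sum. Each node holds a value and a weight, splits both equally among itself and its out-neighbours, and uses their ratio as its estimate. A node needs to know only its own out-degree.

Push-sum is driven by a time-inhomogeneous Markov chain, and two quantities govern its performance. One is the mixing time $\Tmix$ of that chain. The other is the smallest weight $\delta$ that a node ever holds, which measures the imbalance of influence between nodes. In the analysis of \citet{NO15}, the constant in the optimization rate is essentially $\Tmix/\delta$. They bound it by $n^{O(n)}$ in general and by a polynomial when the graphs are regular. They then ask for ``effective bounds on consensus speed and the influence imbalances for time-varying directed graphs''.

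There are two separate obstacles. The first is present in a fixed network, since a random walk on a directed graph can take exponential time to mix. It disappears when the graph is \emph{balanced}, meaning that each node has equal in-degree and out-degree, as in any undirected graph. The second obstacle is change itself. A fixed connected undirected graph mixes in $O(n^3)$ rounds, but a changing one can take exponentially long. This paper asks how much change is needed for that to happen.

We approach the question through the adiabatic method that \citet{W20} used for temporal difference learning under a changing policy. The idea is to follow the distance between the law of the chain and the stationary distribution of its current transition matrix. Each change of the matrix adds to this distance, each step of the chain reduces it, and a recursion balances the two. Walton's theorem needs small changes and a contraction in every step. Neither is available here: one link can change a row of the matrix by a constant, and a contraction by a constant factor can take $n^3$ rounds. We therefore use a different measure of distance. With it, the cost of a change and the gain from a step are both controlled by the single most depleted node. The relevant time scale then becomes the diameter of the network, rather than its mixing time.

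Informally, our results are as follows. Suppose that the network is always strongly connected and balanced, and that at most $R$ links change in any $n$ consecutive rounds. Then, in the worst case over such networks,
\[
\Tmix \asymp n^3e^{\Theta(R)}
\qquad\text{and}\qquad
\delta=n^{-\Theta(R)} .
\]
The upper bounds on $\Tmix$ and $1/\delta$ hold for $1\le R\le n/6$. The matching examples require $R$ to exceed an absolute constant, and to be at most $n^{1/2}$ and $n^{1/10}$ respectively.

So there are two different thresholds. The quantity $1/\delta$ is polynomial exactly when $R=O(1)$, and the mixing time is polynomial exactly when $R=O(\log n)$. We show that the second threshold is the one that decides whether push-sum and subgradient-push can converge in polynomial time. The upper bounds also apply to unbalanced networks, with $R$ measuring the movement of the stationary measure.

\subsection{Relevant Literature.}

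Push-sum is due to \citet{KDG03}. It was brought into optimization by \citet{TLR12} and \citet{NO15}, and it underlies Push-DIGing \citep{NOS17} and stochastic gradient push \citep{ALBR19}. See \citet{NOR18} for a survey. For fixed directed graphs, \citet{LHXY25} use many rounds of communication per gradient step to make the dependence on imbalance logarithmic. We borrow this device in Section~\ref{sec:sgp}.

Polynomial bounds on changing graphs are known when the stationary distribution stays fixed. \citet{NOOT09} treat doubly stochastic matrices. \citet{OT13} obtain a bound of order $n^3$, up to a logarithm, when every node keeps its degree, and \citet{SZ19} study mixing and hitting times under a common stationary distribution. \citet{SCZ09} prove quantitative bounds under a stability hypothesis, which in our setting amounts to assuming control of the imbalance. The adiabatic theorems of \citet{RSS09} and \citet{W20} let the stationary distribution move, but slowly relative to the time the chain takes to relax.

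In the other direction, \citet{AKL08} show that a random walk on a changing undirected graph can have exponential cover time. Superpolynomial examples persist when the graph is held fixed for $n^{1-\epsilon}$ steps at a time. \citet{OT13} give exponential lower bounds for consensus when degrees fluctuate. Our examples share their basic mechanism, which is that changing degrees can create a drift. To our knowledge, no earlier work locates the transition between the polynomial and superpolynomial regimes.

Slowly changing networks have also been studied for accelerated gossip \citep{MRKG23,MBRGP23,D26}. There the matrices are symmetric, so the stationary distribution never moves, and the question is which of two polynomial rates can be attained.

Two ingredients of our proof are classical. Negative powers of a positive solution are used in the Harnack inequality of \citet{M64}. Bounding the decrease of a convex function by contributions from individual edges is standard in the analysis of consensus \citep{NOOT09}.

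\subsection{Outline.}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:adiabatic} proves the adiabatic theorem, Theorem~\ref{thm:ad}. Section~\ref{sec:diabatic} constructs networks showing that it is sharp, in Theorem~\ref{thm:dia}. Section~\ref{sec:app} applies both results to push-sum and subgradient-push.

\section{Model and Assumptions.}\label{sec:model}

We first fix notation and state our assumptions for a general Markov chain. We then define the two algorithms and check the assumptions for balanced networks.

\subsection{Mathematical Definitions and Notation.}

The states, or nodes, are $1,\dots,n$. Measures are row vectors, and $\mathbf 1$ is the row vector of ones. Ratios and inequalities between vectors are entrywise. We write $|m|=\sum_i|m(i)|$, and $\|\cdot\|_2$ for the Euclidean norm. The total variation distance between probability distributions is
\[
\|\mu-\nu\|=\tfrac12|\mu-\nu|=1-\sum_i\min\{\mu(i),\nu(i)\}.
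\]

\subsection{Markov chains}

Let $P^{(1)},P^{(2)},\dots$ be transition matrices, and put $\Phi(s,t)=P^{(s+1)}\cdots P^{(t)}$. The coefficient of ergodicity of a transition matrix $P$ is $\rho(P)=\max_{i,j}\|P_{i\cdot}-P_{j\cdot}\|$. We define
\[
\Tmix=\min\Big\{T:\ \rho(\Phi(s,s+T))<\tfrac12\text{ for all }s\Big\},
\qquad
y_t=\mathbf 1\Phi(0,t),
\qquad
\delta=\inf_{t,j}y_t(j).
\]

We assume that each $P^{(t)}$ has an invariant measure $m_t=m_tP^{(t)}$, which is not normalized, and we set $m_0=m_1$. The \emph{flow} from $i$ to $j$ is $m_t(i)P^{(t)}_{ij}$. Our assumptions involve integers $L\le M$ and a number $R$ with $1\le R\le L/6$.
\begin{itemize}
\item[(A1)] For all $t$, we have $|m_t|\le M$.
\item[(A2)] For all $t$, the flow from each state to itself is at least $1$. Each state can be reached from each other state by a directed path of at most $L$ edges, each with flow at least $1$.
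\item[(A3)] The numbers $r_t=|m_t-m_{t-1}|$ sum to at most $R$ over any $L$ consecutive rounds.
\end{itemize}
Note that (A2) gives $m_t\ge\mathbf 1$, and so $n\le M$. We do not assume reversibility, and we place no bound on the change in the matrices themselves.

\subsection{Push-Sum}

A \emph{network} is a sequence $G_1,G_2,\dots$ of strongly connected directed graphs on the $n$ nodes, without loops or parallel links. Let $D_t(i)$ be one plus the out-degree of $i$ in $G_t$, and let
\begin{equation}\label{eq:walk}
P^{(t)}_{ij}=1/D_t(i)\quad\text{if $j=i$ or $i\to j$ is a link of $G_t$,}
\end{equation}
with all other entries zero. Given initial values $x_0$, push-sum computes
\[
x_t=x_{t-1}P^{(t)},\qquad y_t=y_{t-1}P^{(t)},\qquad z_t=x_t/y_t,
\]
where $y_0=\mathbf 1$. Node $j$ uses $z_t(j)$ to estimate the average $\bar x_0=\frac1n\sum_ix_0(i)$.

We let $\mathcal G(n,R)$ be the class of networks in which every graph is balanced and at most $R$ links are inserted or deleted in any $n$ consecutive rounds. An undirected edge counts as two links. In a balanced graph, $m_t=D_t$ is invariant and gives flow $1$ to every link and from every node to itself. Each changed link alters one out-degree by one. Thus, for $1\le R\le n/6$,
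\begin{equation}\label{eq:balanced}
\text{every network in $\mathcal G(n,R)$ satisfies (A1)--(A3) with $L=n$ and $M=n^2$.}
\end{equation}

\subsection{Subgradient-Push}

Node $i$ holds a convex, $1$-Lipschitz function $F_i:\mathbb R^d\to\mathbb R$, and the aim is to minimize $F=\frac1n\sum_iF_i$. We assume that $F$ has a minimizer $z^\star$ with $\|z^\star\|_2\le1$, and that the initial values satisfy $\|x_0(i)\|_2\le1$. For step sizes $\alpha_t\ge0$, the subgradient-push algorithm of \citet{NO15} is
\[
w_t(j)=\sum_ix_{t-1}(i)P^{(t)}_{ij},\qquad z_t(j)=\frac{w_t(j)}{y_t(j)},\qquad x_t(j)=w_t(j)-\alpha_tg_t(j),
\]
where $g_t(j)$ is a subgradient of $F_j$ at $z_t(j)$.

\section{Adiabatic Theorem}\label{sec:adiabatic}

The main result of this section bounds both the mixing time and the imbalance. We use the following known facts, for which see \citet{S06} or Proposition~1 of \citet{W20}.

\begin{proposition}\label{prop:rho}
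Let $P,\tilde P$ be transition matrices and let $\mu,\nu$ be probability distributions.

\noindent a) $\rho(P\tilde P)\le\rho(P)\rho(\tilde P)$.

\noindent b) $\|\mu P-\nu P\|\le\rho(P)\|\mu-\nu\|$. In particular, $|P_{ij}-(\mu P)(j)|\le\rho(P)$ for all $i,j$.
\end{proposition}

\begin{theorem}[Adiabatic Theorem]\label{thm:ad}
Assume (A1)--(A3).

\noindent a) For every $s\ge0$,
\[
\rho\big(\Phi(s,s+15ML)\big)\le1-e^{-53R}.
\]
In particular, $\Tmix\le15ML\lceil e^{53R}\rceil$.

\noindent b) The weights satisfy $\delta\ge(3M)^{-25R}$.

\noindent c) For $\theta\in(0,1)$, let $B(\theta)=\lceil405\,MLe^{54R}\log(3M/\theta)\rceil$. If $l\ge1$ is an integer and $t-s\ge lB(\theta)$, then
\[
\left|\frac{n\,\Phi(s,t)_{ij}}{y_t(j)}-1\right|\le\theta^l\qquad\text{for all }i,j.
\]
\end{theorem}

We comment on the three parts before proving them. For a balanced network with $R=O(1)$, part a) gives $\Tmix=O(n^3)$, which is the worst-case order for a fixed graph. This holds even though of order $n^2$ links can be replaced in that time. The bound is better when the diameter is small. If the diameter is $O(\log n)$, then links may change at a small constant rate per round and the mixing time is still polynomial.

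Part b) is weaker than part a) by a logarithm in the exponent. Section~\ref{sec:diabatic} shows that this difference is real. Part c) combines the two, and $\delta$ enters it only through $\log(1/\delta)$. We have not tried to optimize the constants.

The proof uses the following measure of distance from stationarity. Fix $p=1/(24R)$. For a measure $m\ge\mathbf 1$, with $\pi=m/|m|$, and a strictly positive probability distribution $\mu$, define
\[
V(m,\mu)=\sum_im(i)\Big(\frac{\pi(i)}{\mu(i)}\Big)^p,
\qquad
a(m,\mu)=\max_i\Big(\frac{\pi(i)}{\mu(i)}\Big)^p .
\]
These satisfy
\begin{equation}\label{eq:basic}
1\le a(m,\mu)\le V(m,\mu)\le|m|\,a(m,\mu).
\end{equation}
Lemma~\ref{lem:cost} bounds the increase in $V$ when $m$ changes, and Lemma~\ref{lem:gain} bounds its decrease in one step. Both are stated after the proof and proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
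We first derive a recursion that is used in both a) and b). Let $\mu_0$ be a strictly positive distribution. Put $\mu_t=\mu_0\Phi(0,t)$ and $\pi_t=m_t/|m_t|$, and define
\[
U_t=V(m_t,\mu_t),\qquad a_t=a(m_t,\mu_{t-1}),\qquad A_b=a(m_{bL},\mu_{bL}).
\]
Since $4pL=L/(6R)\ge1$, Lemmas~\ref{lem:cost} and~\ref{lem:gain} give
\begin{equation}\label{eq:onestep}
U_t\le U_{t-1}+(1+p)\,r_ta_t-\frac{3R}{L}(a_t-2).
\end{equation}
A single $r_t$ may be much larger than $R/L$, so we pay for each change with gains made earlier. Call the rounds $(b-1)L+1,\dots,bL$ block $b$. By the two lemmas, a step of the chain never increases $a$, and the change of measure at time $t$ multiplies it by at most $e^{2pr_t}$. With $\gamma=e^{2pR}=e^{1/12}$, assumption (A3) therefore gives
\begin{equation}\label{eq:sandwich}
A_b/\gamma\le a_t\le\gamma A_{b-1}\qquad\text{for $t$ in block $b$.}
\end{equation}
We have $(1+p)\gamma\le1.2$ and $3/\gamma\ge2.7$. Summing \eqref{eq:onestep} over block $b$ gives
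\[
U_{bL}\le U_{(b-1)L}+1.2RA_{b-1}-2.7RA_b+6R .
\]
Set $W_b=U_{bL}+1.2RA_b$. The last display, together with \eqref{eq:basic} and $1\le R\le M/6$, shows that
\begin{equation}\label{eq:rec}
W_b\le W_{b-1}-1.5R\,(A_b-4)
\qquad\text{and}\qquad
2A_b\le W_b\le1.2MA_b .
\end{equation}

\noindent a) The assumptions are preserved by a shift in time, so we take $s=0$. Let $\eta=9^{-24R}$, which is at least $e^{-53R}$. Fix states $i$ and $j$, with point masses $e_i$ and $e_j$. We run the chain from each of
\[
\mu_0=(1-\eta)e_i+\eta\pi_1,\qquad\mu_0'=(1-\eta)e_j+\eta\pi_1,
\]
and use primes for quantities belonging to the second run. Here $A_0\le\eta^{-p}=9$, so $W_0\le10.8M$. Summing \eqref{eq:rec} and using $W_b\ge0$, we obtain
\[
\frac1{15M}\sum_{b=1}^{15M}A_b\le4+\frac{10.8M}{1.5R\cdot15M}\le4.5 .
\]
The same holds for $A_b'$. Hence $A_b+A_b'\le9$ for some $b\le15M$. Both terms are at least $1$, so both are at most $8$. This means that
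\[
\mu_{bL},\ \mu'_{bL}\ \ge\ 8^{-24R}\pi_{bL}\ \ge\ 2\eta\,\pi_{bL},
\]
and thus $\|\mu_{bL}-\mu'_{bL}\|\le1-2\eta$. This distance does not increase with time. As $\mu_0-\mu_0'=(1-\eta)(e_i-e_j)$, we conclude that
\[
\|e_i\Phi(0,15ML)-e_j\Phi(0,15ML)\|\le\frac{1-2\eta}{1-\eta}\le1-\eta .
\]
This is the first claim. The bound on $\Tmix$ follows from Proposition~\ref{prop:rho}a).

\medskip
\noindent b) Take $\mu_0=\mathbf 1/n$, so that $y_t=n\mu_t$ and $A_0\le n^p$. By \eqref{eq:rec}, if $A_b\ge4$ then $W_b\le W_{b-1}$, and otherwise $W_b\le4.8M$. By induction, $W_b\le4.8Mn^p$ for every $b$, and so $A_b\le2.4Mn^p$. By \eqref{eq:sandwich}, for every $t\ge1$,
\[
a(m_t,\mu_t)\le a_t\le3Mn^p .
\]
Raising this to the power $1/p=24R$ gives $y_t\ge(3M)^{-24R}\pi_t$. Since $\pi_t(j)\ge1/M$, the claim follows.

\medskip
\noindent c) We have $\lfloor B(\theta)/(15ML)\rfloor\ge26e^{54R}\log(3M/\theta)$. By part a), and since $e^R\ge R$, a product of $B(\theta)$ consecutive matrices has coefficient of ergodicity at most $(\theta/3M)^{26R}$. By part b) and $n\le M$, this is at most $\theta\delta/n$. As $\delta\le1$, it follows that $\rho(\Phi(s,t))\le\theta^l\delta/n$. Now $y_t/n=(y_s/n)\Phi(s,t)$, and $y_s/n$ is a probability distribution. So Proposition~\ref{prop:rho}b) gives
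\[
|\Phi(s,t)_{ij}-y_t(j)/n|\le\theta^l\delta/n .
\]
Dividing by $y_t(j)/n\ge\delta/n$ completes the proof.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:ad}}

The first lemma is a consequence of convexity.

\begin{lemma}\label{lem:cost}
If $m,m'\ge\mathbf 1$ and $r=|m'-m|$, then
\[
a(m',\mu)\le e^{2pr}a(m,\mu)
\qquad\text{and}\qquad
V(m',\mu)\le V(m,\mu)+(1+p)\,r\,a(m',\mu).
\]
\end{lemma}

In the second lemma the gain does not depend on $M$, and it grows as $p$ decreases. This is why a small exponent can absorb a large rate of change.

\begin{lemma}\label{lem:gain}
If $mP=m$, the pair $(P,m)$ satisfies (A2), and $4pL\ge1$, then
\[
a(m,\mu P)\le a(m,\mu)
\qquad\text{and}\qquad
V(m,\mu P)\le V(m,\mu)-\frac{a(m,\mu)-2}{8pL}.
\]
\end{lemma}

\section{Diabatic Networks}\label{sec:diabatic}

We now show that parts a) and b) of Theorem~\ref{thm:ad} are both sharp, up to the values of the constants.

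\begin{theorem}\label{thm:dia}
There are absolute constants $c>0$ and $R_0$ for which the following hold.

\noindent a) If $R_0\le R\le n^{1/2}$, then some network in $\mathcal G(n,R)$ has $\rho(\Phi(0,t))\ge\frac12$ for all $t\le cn^3e^{cR}$.

\noindent b) If $R_0\le R\le n^{1/10}$, then some network in $\mathcal G(n,R)$ has $\delta\le n^{-cR}$.

\noindent Both networks are undirected. They change by at most four edges at a time, and their changes are at least $16n/R$ rounds apart.
\end{theorem}

The idea is that the walk \eqref{eq:walk} spends almost all of its time in cliques, and a clique attached to a path by one edge can be moved cheaply. Cliques that move steadily outwards along the path carry the walker with them. Building a clique of size $s$ takes about $s^2n/R$ rounds. Escaping from it across a path of length $\ell$ takes about $s^2\ell$ rounds. So the transport wins when $\ell$ is a large multiple of $n/R$, and there is room for of order $R$ such paths in series. Each one costs the walker a constant factor in probability.

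In part a) the cliques are dismantled and reused, so the barrier is permanent. In part b) they are used once and become steadily smaller. Older cliques can then be packed closely together, which gives a temporary barrier with of order $R\log n$ stages.

Both networks are built from the same components. Put
\[
\tau=\lceil16n/R\rceil,\qquad\ell=4000\tau .
\]
A \emph{railway} is an undirected graph, on at most $n$ nodes, of the following form. The \emph{track} is a path with marked nodes $u_0,\dots,u_k$ in order, where $u_0$ and $u_k$ are its ends. These nodes are the \emph{stations}. They cut the track into \emph{stretches}, each of length between $400$ and $\ell$. A \emph{car} is a set of nodes off the track. One of its nodes, the \emph{door}, is adjacent to all the others and to exactly one station, and no other edge leaves the car. A car is \emph{full} if it is a clique and \emph{empty} if it is a star. Any spare nodes are leaves attached to $u_0$.

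A node has \emph{level} $j$ if it is $u_j$, lies strictly between $u_j$ and $u_{j+1}$, or belongs to a car currently attached to $u_j$. Spare nodes have level $0$.

An \emph{operation} either inserts or deletes one edge between non-door nodes of a car, or moves a car to a neighbouring station by replacing the edge at its door. Each operation is followed by $\tau$ rounds of the walk. A \emph{period} has three stages.
\begin{enumerate}
\item \emph{Building.} Operations are made inside cars, after which every car is full or empty.
\item \emph{Rest.} The graph is fixed for $600n\ell$ rounds.
\item \emph{Moving.} For $i=0,\dots,k-1$ in turn, at most one full car moves from $u_i$ to $u_{i+1}$, and at most one empty car moves from $u_{i+1}$ to $u_i$.
\end{enumerate}
A period of $S$ rounds is \emph{regular} if it satisfies two conditions.
\begin{itemize}
\item[(B1)] In every round, each station $u_i$ with $i\ge1$ holds a full car that stays full until the period ends. The size $s$ of this car satisfies $\ell's^2\ge1600S$, where $\ell'$ is the length of the shortest stretch meeting $u_i$.
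\item[(B2)] The size $s$ of every car satisfies $s^2\ge\max\{300n,\,200k\tau\}$.
\end{itemize}
We say that station $u_j$ is \emph{cleared} if every full car that rests there is moved on to $u_{j+1}$. Lemma~\ref{lem:drift}, stated after the proof, shows that the walker drifts outwards from cleared stations.

\begin{proof}[Proof of Theorem~\ref{thm:dia}]
We use at most two railways, operated simultaneously. Each change then involves at most four edges, or eight links. So any $n$ consecutive rounds contain at most $8(n/\tau+1)\le R$ link changes. Throughout, $R_0$ is sufficiently large, and therefore so is $n$.

\medskip
\noindent a) Let $k=\lfloor(n-1)/(6\ell)\rfloor$. Then $k=\Theta(R)$, $k\ge10$ and $n\le7k\ell$. Also $\ell\ge64000\sqrt n$, so $k\le\ell$.

Take a railway in which every stretch has length $\ell$ and every car has $\ell$ nodes. At the start of each period, each of $u_1,\dots,u_{k-1}$ holds one full and one empty car, and $u_k$ holds two full cars. In the building stage, we fill the empty car at $u_1$ and empty one car at $u_k$. In the moving stage, for $i=1,\dots,k-1$, a full car that rested at $u_i$ moves to $u_{i+1}$, and the empty car that rested at $u_{i+1}$ moves to $u_i$. This restores the starting arrangement, and stations $u_2,\dots,u_{k-1}$ are cleared.

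A period has $(\ell-1)(\ell-2)+2(k-1)$ operations, so its length satisfies
\[
\frac{\ell^3}{8000}=\frac{\tau\ell^2}2\le S\le\tau\ell^2+600n\ell\le\frac{\ell^3}{1600}.
\]
A full car leaves a station only when another is already there. Hence (B1) holds. Condition (B2) holds because $k\tau\le n$ and $\ell^2\ge300n$.

The railway has $3k\ell$ nodes other than $u_0$, and we call these an \emph{arm}. Our network consists of two identical arms sharing $u_0$, together with spare nodes. Until it reaches $u_0$, a walker moves as it would on a single railway.

Let $J_q$ be the walker's level after $q$ periods, with two modifications. We set it to $0$ if the walker visits $u_0$ during the latest period, and we freeze it once it is at most $2$. By Lemma~\ref{lem:drift},
\[
\mathbb E\,2^{-J_{q+1}}\le\mathbb E\,2^{-J_q}+5\cdot2^{-k},
\]
where the last term accounts for level $k$. If $J_0\ge4$ and $q\le2^k/80$, then $\mathbb E\,2^{-J_q}\le\frac18$, and so $\mathbb P(J_q\le2)\le\frac12$. Thus, with $T^\star=S\lfloor2^k/80\rfloor$,
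\begin{equation}\label{eq:trap}
\mathbb P_v(\text{the walker avoids $u_0$ up to time $T^\star$})\ge\tfrac12
\quad\text{for every node $v$ of initial level at least $4$.}
\end{equation}
Since $\ell\ge n/(7k)$, the time $T^\star$ is at least a constant multiple of $n^32^k/k^3$. Hence $T^\star\ge cn^3e^{cR}$ for a suitable $c$.

Let $v'$ be the mirror image of such a node $v$ in the other arm. By symmetry, paths that have visited $u_0$ contribute equally to rows $v$ and $v'$ of $\Phi(0,t)$. The remaining paths stay in different arms. By \eqref{eq:trap}, the two rows are at distance at least $\frac12$ for all $t\le T^\star$.

\medskip
\noindent b) Let $h=\lfloor n/(8\ell)\rfloor$ and $k=\lfloor(h/10)\log_2n\rfloor$. Then $h=\Theta(R)$, $h\ge2$, $k=\Theta(R\log n)$ and $2^{k/h}\le n^{0.1}$.

We use one railway, in which the stretch from $u_{i-1}$ to $u_i$ has length $\lceil\ell2^{-i/h}\rceil$. These lengths lie between $400$ and $\ell$. The track has at most $\ell h/\log2+k+1\le n/2$ nodes. The cars are numbered $q=-k,\dots,k-1$, and car $q$ has $\lceil s_q\rceil$ nodes, where
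\[
s_q=n^{0.7}2^{-q/h}\in[n^{0.6},n^{0.8}].
\]
Since $k=O(n^{0.1}\log n)$, the cars contain at most $n/2$ nodes in total. Since $k\tau=O(n\log n)$, condition (B2) holds.

Initially car $-i$ is full and attached to $u_i$, for $i=1,\dots,k$. The other cars are empty and attached to $u_0$. There are $k$ periods, numbered $q=0,\dots,k-1$, after which the graph stays fixed. In period $q$ we fill car $q$ and, after the rest, move car $q-i$ from $u_i$ to $u_{i+1}$ for $i=0,\dots,k-1$. Cars that reach $u_k$ stay there. Every station except $u_k$ is cleared.

The length of period $q$ satisfies
\[
S\le\tau(s_q^2/2+k)+600n\ell\le\tau s_q^2 .
\]
Throughout this period, station $u_i$ with $i\ge1$ holds car $q-i$ or car $q-i+1$. That car is full and has size $s\ge s_q2^{(i-1)/h}$. The stretches meeting $u_i$ have length at least $\ell2^{-(i+1)/h}$. Therefore
\[
\ell's^2\ge\ell s_q^2\,2^{(i-3)/h}\ge\ell s_q^2/2=2000\,\tau s_q^2\ge1600S,
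\]
which is (B1).

Let $J_q$ be the walker's level after $q$ periods, now without modification. Lemma~\ref{lem:drift} gives
\[
\mathbb E\,2^{-J_{q+1}}\le0.8\,\mathbb E\,2^{-J_q}+5\cdot2^{-k}.
\]
So, from any starting node,
\[
\mathbb P(J_k=0)\le\mathbb E\,2^{-J_k}\le0.8^k+25\cdot2^{-k}\le26\cdot0.8^k .
\]
Summing over starting nodes, the weight of $u_0$ after the last period is at most $26n\cdot0.8^k$. As $k=\Theta(R\log n)$ and $R\ge R_0$, this is at most $n^{-cR}$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:dia}}

Both lemmas concern a single regular period, which the walker begins at level $j$. A \emph{crossing} is a passage along a whole stretch that starts from a station other than $u_0$. Let $N$ be the number of crossings made within the period, and let $J$ be the walker's final level. The proofs are in the appendix.

\begin{lemma}\label{lem:rail}
a) For every $i\ge1$, $\mathbb P(N\ge i)\le50^{-i}$.

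\noindent b) The walker's level is at least $j-N-2$ throughout the period.

\noindent c) If $u_j$ is cleared, then $\mathbb P(N=0,\ J\le j)\le0.03$.
\end{lemma}

These estimates combine into a drift inequality.

\begin{lemma}\label{lem:drift}
We have $\mathbb E\,2^{-J}\le5\cdot2^{-j}$. If $u_j$ is cleared, then $\mathbb E\,2^{-J}\le0.8\cdot2^{-j}$. When $j\ge3$, both bounds remain true if $J$ is replaced by $0$ whenever the walker visits $u_0$.
\end{lemma}

\section{Application to Decentralized Learning}\label{sec:app}

We now translate the two theorems into convergence times, first for averaging and then for optimization. In the statements about thresholds, $R=R_n\ge1$ may depend on $n$.

\subsection{Push-Sum}

\begin{theorem}\label{thm:ps}
Consider push-sum with initial values in $[-1,1]$.

\noindent a) Let $\epsilon\in(0,1)$. On any network satisfying (A1)--(A3), we have $\max_j|z_t(j)-\bar x_0|\le\epsilon$ for all $t\ge B(\epsilon)$. On $\mathcal G(n,R)$ with $R\le n/6$, this takes
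\[
O\big(n^3e^{54R}\log(n/\epsilon)\big)\quad\text{rounds.}
\]

\noindent b) If $R_0\le R\le n^{1/2}$, there are a network in $\mathcal G(n,R)$ and initial values for which $\max_j|z_t(j)-\bar x_0|>\frac14$ for all $t\le cn^3e^{cR}$.

\noindent c) The worst-case time on $\mathcal G(n,R_n)$ to reach accuracy $\frac14$ is bounded by a polynomial in $n$ if and only if $R_n=O(\log n)$. The worst-case value of $1/\delta$ is bounded by a polynomial in $n$ if and only if $R_n=O(1)$.
\end{theorem}

\begin{proof}
a) We have
\[
z_t(j)-\bar x_0=\frac1n\sum_ix_0(i)\left(\frac{n\,\Phi(0,t)_{ij}}{y_t(j)}-1\right).
\]
Apply Theorem~\ref{thm:ad}c), and then \eqref{eq:balanced}.

b) Take the network of Theorem~\ref{thm:dia}a). Let $x_0$ equal $1$ on one arm $\mathcal V$, equal $-1$ on the other arm, and equal $0$ elsewhere. Then $\bar x_0=0$. By symmetry, $x_t(u_0)=0$ for all $t$. So on $\mathcal V$ the vector $x_t$ evolves as the walk killed at $u_0$, and in particular it is non-negative there.

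At least $3k\ell-10\ell\ge2k\ell$ nodes of $\mathcal V$ have initial level at least $4$. By \eqref{eq:trap}, for $t\le T^\star$,
\[
\sum_{v\in\mathcal V}x_t(v)\ge k\ell\ge n/7 .
\]
By symmetry again, $\sum_{v\in\mathcal V}y_t(v)\le n/2$. Hence $\max_{v\in\mathcal V}z_t(v)\ge\frac27>\frac14$.

c) Sufficiency follows from part a) and Theorem~\ref{thm:ad}b). For necessity, note that $\mathcal G(n,R)$ increases with $R$. If $R_n/\log n$ is unbounded, apply part b) with $\min\{R_n,n^{1/2}\}$ along a subsequence. If $R_n$ is unbounded, apply Theorem~\ref{thm:dia}b) with $\min\{R_n,n^{1/10}\}$ along a subsequence.
\end{proof}

Our bounds also cover equal-neighbour consensus, in which each node repeatedly averages its own value with those of its in-neighbours. Over a finite horizon, the matrix of that iteration is the product $\Phi$ for the network with its links and its time order reversed. Both reversals preserve balance and the bound on link changes. Theorem~\ref{thm:ad}a) therefore extends the order $n^3$ bound of \citet{OT13}, for graphs connected in every round, from fixed degrees to $O(1)$ link changes every $n$ rounds.

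\subsection{Subgradient-Push}\label{sec:sgp}

By Theorem~\ref{thm:ps}c), a convergence bound proportional to $\Tmix/\delta$ is polynomial only when $R=O(1)$. We reach the larger threshold by spacing out the non-zero step sizes.

\begin{theorem}\label{thm:sgp}
a) Assume (A1)--(A3) and let $\epsilon\in(0,1)$. Put $K=\lceil36/\epsilon^2\rceil$, $\alpha=K^{-1/2}$ and $B=B(\alpha/2)$. Let $\alpha_t=\alpha$ when $t$ is a multiple of $B$, and $\alpha_t=0$ otherwise. Then, at every node $j$,
\[
F\Big(\frac1K\sum_{l=1}^Kz_{lB}(j)\Big)-F(z^\star)\le\epsilon .
\]
On $\mathcal G(n,R)$ with $R\le n/6$, the number of rounds is $O\big(n^3e^{54R}\epsilon^{-2}\log(n/\epsilon)\big)$.

\noindent b) If $R_0\le R\le n^{1/2}$, there are a network in $\mathcal G(n,R)$ and a problem instance with the following property. For any step sizes, and any probability weights $\beta_t$ supported on $1\le t\le cn^3e^{cR}$, some node $j$ has
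\[
F\Big(\sum_t\beta_tz_t(j)\Big)-F(z^\star)\ge\frac1{2n^2}.
\]
\end{theorem}

Thus, with its last iterate or any weighted average as output, subgradient-push can be tuned to converge on $\mathcal G(n,R_n)$ in time polynomial in $n$ and $1/\epsilon$ if and only if $R_n=O(\log n)$.

\begin{proof}
a) Let $v_l$ be the average of the $x$-values just before the $l$-th non-zero step. Communication preserves this average. So $v_{l+1}=v_l-\alpha\bar g_l$, where $\bar g_l=\frac1n\sum_ig_{lB}(i)$. Fix $t=lB$ and a node $j$, and write $\Delta_s(i)=n\Phi(s,t)_{ij}/y_t(j)-1$. Expanding the recursion gives
\[
z_t(j)-v_l=\frac1n\sum_i\Delta_0(i)\,x_0(i)-\frac\alpha n\sum_{q=1}^{l-1}\sum_i\Delta_{qB}(i)\,g_{qB}(i).
\]
By Theorem~\ref{thm:ad}c), $\|z_t(j)-v_l\|_2\le\sum_{q\ge1}(\alpha/2)^q\le\alpha$.

The rest is the usual subgradient argument. Convexity and the Lipschitz property give
\[
\langle\bar g_l,v_l-z^\star\rangle\ge F(v_l)-F(z^\star)-2\alpha,
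\]
and hence
\[
\|v_{l+1}-z^\star\|_2^2\le\|v_l-z^\star\|_2^2-2\alpha\big(F(v_l)-F(z^\star)\big)+5\alpha^2 .
\]
Summing, and using $\|v_1-z^\star\|_2\le2$, we obtain $\frac1K\sum_lF(v_l)-F(z^\star)\le4.5\alpha$. Replacing $v_l$ by $z_{lB}(j)$ costs at most a further $\alpha$. Since $5.5\alpha\le\epsilon$, the result follows from Jensen's inequality.

b) Take $d=1$, with the network and initial values of Theorem~\ref{thm:ps}b). Let $F_{u_0}(z)=|z|$, with subgradient $0$ at $z=0$, and let all other functions be zero. Then $F(z)=|z|/n$. By symmetry and induction, $z_t(u_0)=0$ for all $t$. All subgradients therefore vanish, and the iterates are those of push-sum.

For $t\le T^\star$, these iterates are non-negative on $\mathcal V$ and one of them exceeds $\frac14$. Hence $\sum_{j\in\mathcal V}\sum_t\beta_tz_t(j)\ge\frac14$. As $\mathcal V$ has at most $n/2$ nodes, one of them has $\sum_t\beta_tz_t(j)\ge1/(2n)$.
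\end{proof}

\section{Conclusions and Future Work.}

For slowly changing balanced networks, we have determined both quantities in the question of \citet{NO15}, up to constants in the exponents. A bounded number of link changes every $n$ rounds leaves the worst-case mixing time at order $n^3$ and keeps $1/\delta$ polynomial. Logarithmically many changes still allow polynomial-time averaging and optimization, and any faster order of change does not.

The lower bounds concern push-sum with its standard equal splitting. They do not apply to every algorithm. For instance, nodes of a balanced network that share an upper bound on the degrees can use doubly stochastic weights, which converge in polynomial time at any rate of change \citep{NOOT09}.

Two questions remain. First, we have not found the exact exponents when $R$ is larger than the ranges in Theorem~\ref{thm:dia}, although both quantities are superpolynomial there. Second, in an unbalanced graph one link can move a large part of the stationary measure. Theorem~\ref{thm:ad} applies to such graphs when that measure moves slowly, but counting links no longer verifies this condition. A combinatorial replacement for (A3) in that case would be useful.

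\begin{thebibliography}{99}

\bibitem[Assran et~al.(2019)]{ALBR19}
M.~Assran, N.~Loizou, N.~Ballas and M.~Rabbat. Stochastic gradient push for distributed deep learning. \emph{ICML}, 2019.

\bibitem[Avin et~al.(2008)]{AKL08}
C.~Avin, M.~Kouck\'y and Z.~Lotker. How to explore a fast-changing world (cover time of a simple random walk on evolving graphs). \emph{ICALP}, 2008.

\bibitem[Dvinskikh et~al.(2026)]{D26}
D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin and A.~Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.

\bibitem[Kempe et~al.(2003)]{KDG03}
D.~Kempe, A.~Dobra and J.~Gehrke. Gossip-based computation of aggregate information. \emph{FOCS}, 2003.

\bibitem[Liang et~al.(2025)]{LHXY25}
L.~Liang, X.~Huang, R.~Xin and K.~Yuan. Understanding the influence of digraphs on decentralized optimization: effective metrics, lower bound, and optimal algorithm. \emph{SIAM Journal on Optimization}, 2025.

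\bibitem[Lyons and Peres(2016)]{LP16}
R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem[Metelev et~al.(2023a)]{MRKG23}
D.~Metelev, A.~Rogozin, D.~Kovalev and A.~Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817, 2023.

\bibitem[Metelev et~al.(2023b)]{MBRGP23}
D.~Metelev, A.~Beznosikov, A.~Rogozin, A.~Gasnikov and A.~Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.

\bibitem[Moser(1964)]{M64}
J.~Moser. A Harnack inequality for parabolic differential equations. \emph{Communications on Pure and Applied Mathematics}, 17, 1964.

\bibitem[Nedi\'c and Olshevsky(2015)]{NO15}
A.~Nedi\'c and A.~Olshevsky. Distributed optimization over time-varying directed graphs. \emph{IEEE Transactions on Automatic Control}, 60(3), 2015. arXiv:1303.2289.

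\bibitem[Nedi\'c et~al.(2009)]{NOOT09}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar and J.~Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Transactions on Automatic Control}, 54(11), 2009.

\bibitem[Nedi\'c et~al.(2017)]{NOS17}
A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem[Nedi\'c et~al.(2018)]{NOR18}
A.~Nedi\'c, A.~Olshevsky and M.~Rabbat. Network topology and communication-computation tradeoffs in decentralized optimization. \emph{Proceedings of the IEEE}, 106(5), 2018.

\bibitem[Olshevsky and Tsitsiklis(2013)]{OT13}
A.~Olshevsky and J.~Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. \emph{IEEE Transactions on Automatic Control}, 58(10), 2013.

\bibitem[Rajagopalan et~al.(2009)]{RSS09}
S.~Rajagopalan, D.~Shah and J.~Shin. Network adiabatic theorem: an efficient randomized protocol for contention resolution. \emph{ACM SIGMETRICS}, 2009.

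\bibitem[Saloff-Coste and Z\'u\~niga(2009)]{SCZ09}
L.~Saloff-Coste and J.~Z\'u\~niga. Merging for time inhomogeneous finite Markov chains, Part I: singular values and stability. \emph{Electronic Journal of Probability}, 14, 2009.

\bibitem[Sauerwald and Zanetti(2019)]{SZ19}
T.~Sauerwald and L.~Zanetti. Random walks on dynamic graphs: mixing times, hitting times, and return probabilities. \emph{ICALP}, 2019.

\bibitem[Seneta(2006)]{S06}
E.~Seneta. \emph{Non-negative Matrices and Markov Chains}. Springer, 2006.

\bibitem[Tsianos et~al.(2012)]{TLR12}
K.~Tsianos, S.~Lawlor and M.~Rabbat. Push-sum distributed dual averaging for convex optimization. \emph{IEEE Conference on Decision and Control}, 2012.

\bibitem[Walton(2020)]{W20}
N.~Walton. An adiabatic theorem for policy tracking with TD-learning. arXiv preprint, October 2020.

\end{thebibliography}

\appendix

\section{Additional Proofs for Section~\ref{sec:adiabatic}}

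\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Since $m,m'\ge\mathbf 1$, both $m'(i)/m(i)$ and $|m|/|m'|$ are at most $1+r\le e^r$. Hence $m'/|m'|\le e^{2r}m/|m|$, which gives the first inequality.

For the second, write $V(m,\mu)=\sum_i\mu(i)^{-p}\,m(i)^{1+p}|m|^{-p}$. The map $(u,v)\mapsto u^{1+p}v^{-p}$ is jointly convex for $u,v>0$, as it is the perspective of $u\mapsto u^{1+p}$. So $V$ is convex in $m$ on the positive orthant. Its partial derivatives are
\[
\frac{\partial V}{\partial m(i)}=(1+p)\Big(\frac{\pi(i)}{\mu(i)}\Big)^p-p\,\frac{V(m,\mu)}{|m|}.
\]
By \eqref{eq:basic}, they are at most $(1+p)a(m,\mu)$ in absolute value. Therefore
\[
V(m',\mu)-V(m,\mu)\le\langle\nabla_mV(m',\mu),\,m'-m\rangle\le(1+p)\,r\,a(m',\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Write $a=a(m,\mu)$, $f=\mu/\pi$, $f^+=(\mu P)/\pi$ and $\psi(u)=u^{-p}$. Let $Q_{ij}=m(i)P_{ij}$. The row sums and the column sums of $Q$ are both given by $m$, and
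\[
f^+(j)=\frac1{m(j)}\sum_iQ_{ij}f(i).
\]
So $\min f^+\ge\min f$, which is the first claim. Moreover,
\begin{equation}\label{eq:jensen}
V(m,\mu)-V(m,\mu P)=\sum_j\Big[\sum_iQ_{ij}\psi(f(i))-m(j)\psi(f^+(j))\Big],
\end{equation}
and each bracket is non-negative by Jensen's inequality.

Choose a state $i_0$ with $\psi(f(i_0))=a$, and a state at which $f\ge1$. By (A2), there is a simple path $i_0,\dots,i_l$ from the first to the second, with $l\le L$ and with flow at least $1$ on each edge.

Consider the bracket for $j=i_q$, where $1\le q\le l$. Put $u=f(i_{q-1})$, $v=f(i_q)$ and $w=(u+v)/2$. In the average defining $f^+(j)$, each of $u$ and $v$ has weight at least $1$. Replace one unit of weight on each by two units on $w$. The average is unchanged, so Jensen's inequality shows that the bracket is at least $\psi(u)+\psi(v)-2\psi(w)$.

We claim that, for every $\kappa\in(0,1]$,
\begin{equation}\label{eq:twopoint}
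\psi(u)+\psi(v)-2\psi(w)\ge\kappa\big(\psi(u)-\psi(v)\big)-2p\kappa^2\psi(w).
\end{equation}
Write $u=w(1-s)$ and $v=w(1+s)$ with $|s|<1$. Since $e^x\ge1+x$,
\[
(1-\kappa)\psi(u)+(1+\kappa)\psi(v)\ge\psi(w)\Big(2-p\big[(1-\kappa)\log(1-s)+(1+\kappa)\log(1+s)\big]\Big).
\]
For $\kappa<1$, the expression in square brackets is concave in $s$ and is largest at $s=\kappa$. There it is at most $-(1-\kappa)\kappa+(1+\kappa)\kappa=2\kappa^2$. This proves \eqref{eq:twopoint}, with the case $\kappa=1$ following by continuity.

Now sum \eqref{eq:twopoint} along the path. The differences telescope to at least $a-1$, and $\psi(w)\le a$ on every edge. By \eqref{eq:jensen},
\[
V(m,\mu)-V(m,\mu P)\ge\kappa(a-1)-2p\kappa^2La .
\]
Taking $\kappa=1/(4pL)\le1$ makes the right-hand side equal to $(a-2)/(8pL)$.
\end{proof}

\section{Additional Proofs for Section~\ref{sec:diabatic}}

We use one standard fact about the walk \eqref{eq:walk} on a fixed connected undirected graph. If $\sigma$ is the exit time from a proper subset $\mathcal A$ of the nodes, then
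\begin{equation}\label{eq:exit}
\mathbb E_v\,\sigma\le\operatorname{dist}(v,\mathcal A^c)\sum_{v'\in\mathcal A}D(v').
\end{equation}
Indeed, send a unit current from $v$ to the grounded set $\mathcal A^c$ through unit resistors. The expected number of visits to $v'$ before $\sigma$ is $D(v')$ times the voltage at $v'$ \citep[Chapter~2]{LP16}. Every voltage is at most the effective resistance between $v$ and $\mathcal A^c$, which is at most their distance.

\begin{proof}[Proof of Lemma~\ref{lem:rail}]
First consider a full car of size $s$. From any of its nodes, the walker is next at the door with probability at most $1/s$. From the door, it leaves the car with probability at most $1/s$. Moving the car does not affect these bounds. So the probability of leaving within $t$ rounds is at most $t/s^2$ from a non-door node, and at most $1/s+t/s^2$ from the door.

\medskip
\noindent a) For this part, keep the last graph of the period in force afterwards. Each visit to a station other than $u_0$ begins an excursion, which lasts until the next visit to any station. Let $\Lambda$ be the minimum of its length and $S$.

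Condition on the past at the start of an excursion. Let $D$ be one plus the degree of the station in the next round, and let $s$ and $\ell'$ be as in (B1). By gambler's ruin, the excursion is a crossing with probability at most $2/(D\ell')$. On the other hand, the walker enters the car of (B1) with probability $1/D$. It then stays for at least $s^2/4$ rounds with probability at least $\frac12$. Using (B1) and $\ell'\ge400$,
\[
\mathbb E\Lambda\ge\frac{\min\{s^2/4,\,S\}}{2D}\ge\frac{200S}{D\ell'}.
\]
So the conditional probability of a crossing is at most $\mathbb E\Lambda/(100S)$.

Excursions do not overlap, so the values of $\Lambda$ for those begun during the period sum to at most $2S$. The expected number of crossings is therefore at most $1/50$. The same bound holds for the remainder of the period from any time and position. Applying the strong Markov property at the end of each crossing proves the claim.

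\medskip
\noindent b) Define the walker's current station to be the station of its car when it is in a car, and otherwise the station it last visited. If this is not yet defined, the walker is still at level $j$. The first current station has index at least $j$, and the level is never less than the current index minus one.

The index falls only through a crossing or a ride in an empty car, and then by one. By the order of the moving stage, successive rides in empty cars leave from stations of increasing index. The first such ride leaves from an index of at least $j-N_1$, where $N_1$ counts the crossings before it. So immediately after any such ride, the index is at least $j-N_1-1$. Allowing for later crossings, the index is always at least $j-N-1$. Hence the level is always at least $j-N-2$.

\medskip
\noindent c) During the rest stage, let $\mathcal A$ consist of all nodes except the non-door nodes of full cars. The edges that meet $\mathcal A$ form a tree, so $\sum_{v\in\mathcal A}D(v)\le3n$. Every node is within distance $\ell+4\le2\ell$ of $\mathcal A^c$. Measure the exit time $\sigma$ from the start of the rest stage. By \eqref{eq:exit} and Markov's inequality,
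\[
\mathbb P(\sigma\ge600n\ell)\le0.01 .
\]
Otherwise, condition on the history up to $\sigma$. One step later the walker is uniformly distributed on a full car, of size $s$ say, so its law is at most $D/s^2$. Since $D$ is invariant, this bound persists until the rest stage ends. The walker is then in $\mathcal A$ with probability at most $3n/s^2\le0.01$, by (B2).

The moving stage lasts at most $2k\tau$ rounds. A walker that begins it outside $\mathcal A$ leaves its car during that stage with probability at most $2k\tau/s^2\le0.01$, where $s$ is now the size of that car.

So, outside an event of probability $0.03$, the walker spends the whole moving stage in one full car. If also $N=0$, this car rested at $u_j$ or $u_{j+1}$. Full cars never move inwards, and $u_j$ is cleared. Therefore $J\ge j+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
By Lemma~\ref{lem:rail}a) and b), the event $N\ge1$ contributes at most
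\[
\sum_{i\ge1}2^{i+2}50^{-i}=\tfrac16
\]
to $\mathbb E\,2^{j-J}$. The event $N=0$ contributes at most $4$. If $u_j$ is cleared, then by Lemma~\ref{lem:rail}c) it contributes at most $\frac12+4\cdot0.03=0.62$. This proves both bounds.

Finally, suppose that $j\ge3$ and the walker visits $u_0$. Lemma~\ref{lem:rail}b) gives $0\ge j-N-2$, and in particular $N\ge1$. Replacing $J$ by $0$ on this event preserves the inequality $J\ge j-N-2$ and changes nothing when $N=0$. The same calculation therefore applies.
\end{proof}

\end{document}
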